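# Consistency of Misspecified Boosting: The Loss Determines When to Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting when combinations of base classifiers need not approximate the optimal predictor, and ask which stopping times $t_n\to\infty$ make it converge to the limit of its population version. We consider nonseparable distributions, which include all distributions with label noise. For trees of depth $k$ in dimension at least $k+2$, AdaBoost converges for every such distribution if and only if $t_n=O(\ln^2 n)$. For the quadratic loss the exact condition is $t_n=O(n)$, and for the logistic loss $t_n=O(n^{2-\varepsilon})$ suffices. The failure can be nearly total: with stumps, there is a distribution on which population AdaBoost attains a Bayes risk below 1%, while with probability tending to one AdaBoost has risk above 99% at every iteration after $\ln^3 n$. If the joint distribution is comparable to a product measure, $n^{2-\varepsilon}$ iterations with trees are safe for all three losses.

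**Keywords:** boosting, AdaBoost, consistency, misspecification, early stopping

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a linear combination of base classifiers by greedily reducing a convex loss. Friedman et al. (2000) interpreted it as a method for fitting a model. Boosted stumps fit an additive function, and boosted trees of depth $k$ fit a function with interactions of order $k$. On this view, boosting should estimate the best function in the model, whether or not the model is correct.

The consistency theory of boosting mostly assumes that the model is correct. Breiman (2004) treated the population version of AdaBoost, and Jiang (2004) showed that good stopping times exist. Bartlett and Traskin (2007) proved that $n^{1-\varepsilon}$ iterations lead to the Bayes risk, for both the exponential and the quadratic loss. They assume finite VC dimension and *denseness*: combinations of base classifiers approach the smallest expected loss of any measurable function. With stumps or shallow trees, denseness fails for most distributions. Their argument then still bounds the expected loss of a clipped version of the output. But clipping takes a function out of the model, so the bound does not identify a limit.

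Some results are available without denseness. Zhang and Yu (2005) proved convergence to the smallest expected loss in the model for boosting with restricted steps. They require the total step length to be $o(\ln n)$, $o(n^{1/4})$ and $o(n^{1/2})$ for the exponential, quadratic and logistic losses respectively; see also Lugosi and Vayatis (2004) and Bickel et al. (2006). Telgarsky (2013) handled unrestricted steps and $n^{1-\varepsilon}$ iterations for Lipschitz losses such as the logistic. Telgarsky et al. (2015) showed that minimizing sequences of the population problem have a common limit, and that empirical minimization finds it in finite-dimensional models. These results do not say whether AdaBoost, stopped by the rule of Bartlett and Traskin, estimates that limit.

We show that in general it does not, and we determine which rules do. Let $\Phi(s)=\varphi(s)+\varphi(-s)-2\varphi(0)$ measure the growth of a smooth, strictly convex loss $\varphi$, and suppose that $\Phi(s)/s^p$ is eventually nondecreasing for some $p>1$. Our main result (Corollary 12) concerns trees of depth $k$ in dimension at least $k+2$. Boosting converges to its population limit for every nonseparable distribution if and only if

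$$t_n\to\infty\qquad\text{and}\qquad t_n=O\big(\Phi^{-1}(n)^2\big).$$

Beyond this threshold the misclassification probability itself can fail, even when the population limit is Bayes optimal (Theorem 10).

The obstruction comes from events that are too rare to be sampled but carry substantial boosting weight. Theorem 2 gives a stopping rule in terms of the tails of these weights, for any base class of finite VC dimension. For AdaBoost with the trees above, every exponent in $(0,2)$ is the exact threshold under a corresponding moment assumption. When the joint distribution is comparable to a product measure, the output of AdaBoost with trees converges in $L_1$ for up to $n^{2-\varepsilon}$ iterations (Corollary 9).

## 2. Notation

We observe $n$ independent copies of $(X,Y)\sim\mathcal P$, with $Y\in\{-1,1\}$, and set $\eta(x)=\mathbf P(Y=1\mid X=x)$. We write $P$ and $P_n$ for population and sample averages. Let $L(f)$ be the misclassification probability of the rule that predicts $1$ exactly when $f>0$, and let $L^\star$ be the Bayes risk. The positive and negative parts of $a$ are $a_+$ and $a_-$, and $\pi_M$ denotes clipping to $[-M,M]$. Constants $C$ do not depend on $n$. All suprema are assumed measurable.

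The base class $\mathcal H$ consists of $\{-1,1\}$-valued functions, and $\mathcal S$ is its linear span. Put

$$\|f\|_\star=\inf\Big\{\sum|\alpha_i|: f=\sum\alpha_ih_i,\ h_i\in\mathcal H\Big\},\qquad \mathcal B_\lambda=\{f\in\mathcal S:\|f\|_\star\le\lambda\}.$$

The class $\mathcal T_k$, $k\ge1$, consists of decision trees on $\mathbb R^d$ of depth at most $k$, with splits $x_i\le\theta$. Thus $\mathcal T_1$ is the class of stumps.

Throughout, the loss $\varphi$ is twice continuously differentiable and satisfies

$$\varphi''>0,\quad \varphi'(0)<0,\quad \inf\varphi=0,\quad \varphi''(z+a)\le C(1+\varphi(z))\ \text{ for }|a|\le1. \tag{1}$$

Examples are $e^{-z}$, $(1-z)^2$ and $\ln(1+e^{-z})$. Define

$$R(f)=P\varphi(Yf),\qquad R_n(f)=P_n\varphi(Yf),\qquad R^\dagger=\inf_{f\in\mathcal S}R(f).$$

Let $Q$ be $R$ or $R_n$, and let $Q'(f;h)$ be its derivative in direction $h\in\mathcal H$. By (1) there is a constant $B\ge2\varphi(0)$ such that $Q(f+ah)\le Q(f)+aQ'(f;h)+Ba^2/2$ whenever $Q(f)\le\varphi(0)$ and $|a|\le1$. Taking $a=\pm1$ gives $|Q'(f;h)|\le B$. Hence, for such $f$,

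$$\inf_a Q(f+ah)\le Q(f)-Q'(f;h)^2/(2B). \tag{2}$$

A *boosting procedure* starts from $f_0=0$ and sets $f_{i+1}=f_i+\alpha_ih_i$, with $h_i\in\mathcal H$, so that for a fixed $\gamma>0$

$$R_n(f_i)-R_n(f_{i+1})\ge\gamma\sup_{h\in\mathcal H}R_n'(f_i;h)^2,\qquad \alpha_iR_n'(f_{i+1};h_i)\le0. \tag{3}$$

The second inequality says that the step does not pass the minimum on its line. By (2), this definition covers AdaBoost, the procedure of Bartlett and Traskin (2007) with exact line search, and selection by the gradient followed by line search (Friedman, 2001). By convexity it also covers all of these with a fixed shrinkage factor. A line minimum fails to exist only if some $\pm h$ makes no training error, which has vanishing probability under our conditions. Our positive and negative results hold for every procedure satisfying (3).

To describe the target of estimation, set

$$\Delta(a,b)=\frac{\varphi(a)+\varphi(b)}2-\varphi\Big(\frac{a+b}2\Big),\qquad \rho(f,f')=P|\tanh f-\tanh f'|.$$

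The metric $\rho$ describes convergence in probability of $[-\infty,\infty]$-valued functions. The second assertion below is a form of a result of Telgarsky et al. (2015).

**Lemma 1** *For every $\delta>0$ there is $\kappa_\delta<\infty$ such that*

$$|\tanh a-\tanh b|\le\delta+\kappa_\delta\Delta(a,b)\qquad\text{for all }a,b. \tag{4}$$

*There is a $[-\infty,\infty]$-valued function $f^\dagger$ such that $\rho(\bar f_j,f^\dagger)\to0$ whenever $\bar f_j\in\mathcal S$ and $R(\bar f_j)\to R^\dagger$.*

**Proof** Enlarging the interval $[a,b]$ increases $\Delta(a,b)$. If $\tanh b-\tanh a>\delta$, then $[a,b]$ contains an interval of length $\delta/2$ inside a compact set depending only on $\delta$. Strict convexity gives (4). For $f,f'\in\mathcal S$,

$$P\Delta(Yf,Yf')\le (R(f)+R(f'))/2-R^\dagger.$$

So minimizing sequences are Cauchy for $\rho$. Interleaving two of them shows that their limits agree. ■

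We call a procedure stopped at $t_n$ *model consistent* at $\mathcal P$ if $\rho(f_{t_n},f^\dagger)\to0$ in probability. If $\eta=1/2$ almost surely on $\{f^\dagger=0\}$, this implies $L(f_{t_n})\to L(f^\dagger)$ in probability.

Finally, a *gauge of index $p>1$* is a strictly increasing convex function $\Psi$ on $[0,\infty)$ such that $\Psi(0)=0$ and $\Psi(s)/s^p$ is eventually nondecreasing. Its conjugate is $\Psi^*(w)=\sup_{s\ge0}(ws-\Psi(s))$. Note that $\Psi^{-1}(n)=O(n^{1/p})$.

## 3. Model Consistency of Boosting

We first outline the argument. After $t$ steps, boosting has norm $O(\sqrt t)$ and fits the sample nearly as well as any function of norm $o(\sqrt t)$. It is therefore enough to show that no function of norm $O(\sqrt{t_n})$ has empirical loss appreciably below $R^\dagger$. Strict convexity then identifies the limit.

The functions in this ball can be very large away from the sample, so we cannot rely on uniform convergence of the loss. We use instead a weighting of the examples under which every base classifier is uncorrelated with the label. Under that weighting, positive and negative margins balance in the population. We show that the sample cannot hide much of the weighted negative margin, and this one-sided statement suffices.

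**Condition 1 (Nonseparability).** $\ell:=\inf_{f\in\mathcal S}\mathbf P(Yf(X)\le0)>0$.

This holds whenever $L^\star>0$. Next, let $\mathcal N(\epsilon,\mathcal G,m)$ be the largest $\epsilon$-covering number of $\mathcal G$ in the supremum norm on $m$ points.

**Condition 2 (Entropy).** *For some $\beta\ge1$, the class $\mathcal G=\mathcal B_1$ satisfies*

$$\ln\mathcal N(\epsilon,\mathcal G,m)\le C\epsilon^{-\beta}\ln^C(3m),\qquad 0<\epsilon\le1,\ m\ge1. \tag{5}$$

Put $\psi(q)=\inf_z(\varphi(z)+qz)$, so that $\psi\le\varphi(0)$. A *certificate* is a function $q(x,y)$ such that $q$ and $\psi(q)$ are integrable and $P(qYh)=0$ for every $h\in\mathcal H$. Its *value* is $D(q)=P\psi(q)$. Averaging $\psi(q)\le\varphi(Yf)+qYf$ shows that $D(q)\le R^\dagger$. Telgarsky (2013) used such dual weightings to analyze Lipschitz losses.

**Condition 3 (Tails of the weights).** *For a gauge $\Psi$, there are certificates with $P\Psi^*(|q|)<\infty$ and with values arbitrarily close to $R^\dagger$.*

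Section 3.4 shows that Condition 2 follows from finite VC dimension, and that Condition 3 is automatic for $\Psi=\Phi$.

**Theorem 2** *Assume Conditions 1–3, with a gauge $\Psi$ of index $p>\beta$. If $t_n\to\infty$ and $t_n=O(\Psi^{-1}(n)^2)$, then boosting is model consistent, and $R_n(f_{t_n})\to R^\dagger$ in probability.*

**Proof** We use Lemma 3 and Theorems 5 and 6 below. Fix $\epsilon>0$ and $\bar f\in\mathcal S$ with $R(\bar f)\le R^\dagger+\epsilon$. By Theorem 6 and the law of large numbers,

$$\max\{R_n(f_{t_n}),R_n(\bar f)\}\le R^\dagger+\epsilon+o_P(1).$$

With probability tending to one, both functions lie in $\mathcal B_{\lambda_n}$ for some $\lambda_n=O(\Psi^{-1}(n))$. Theorem 5 and Condition 3 give $\inf_{\mathcal B_{\lambda_n}}R_n\ge R^\dagger-o_P(1)$. This proves the assertion about $R_n(f_{t_n})$.

Applied to the midpoint of the two functions, the same lower bound gives $P_n\Delta(Yf_{t_n},Y\bar f)\le\epsilon+o_P(1)$. By (4) and Lemma 3,

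$$\rho(f_{t_n},\bar f)\le\delta+\kappa_\delta\epsilon+o_P(1).$$

The proof of Lemma 1 gives $\rho(\bar f,f^\dagger)\le\delta+\kappa_\delta\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$. ■

### 3.1 Uniform Convergence

Bounded transformations of the functions are handled in the usual way.

**Lemma 3** *Assume Condition 2 and let $\lambda_n=O(n^{1/p})$ with $p>\beta$. Let $w(x,y)$ be integrable, and let $F(x,y,a)$ be bounded and uniformly Lipschitz in $a$. Then*

$$\mathrm E\sup_{f\in\mathcal B_{\lambda_n}}\big|(P-P_n)\big(wF(X,Y,f(X))\big)\big|\to0.$$

**Proof** By truncation we may assume that $w$ is bounded, and we may take $\lambda_n\ge1$. Symmetrization and the maximal inequality for a finite $\epsilon$-net bound the expectation by

$$C\epsilon+C\sqrt{(\lambda_n/\epsilon)^\beta\ln^C(3n)/n}.$$

Let $n\to\infty$ and then $\epsilon\to0$. ■

For the unbounded part we need a one-sided inequality whose rate can be faster than $n^{-1/2}$. Given an integrable $w\ge0$, let

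$$\omega(a)=\sup\{P(w\chi):0\le\chi\le1,\ P\chi\le a\}$$

be the largest weight carried by a fraction $a$ of the population.

**Lemma 4** *Let $\mathcal U$ be a class of $[0,1]$-valued functions satisfying (5). For $p>\beta$ and $0<\delta\le1$,*

$$\mathrm E\sup_{u\in\mathcal U}\big(P(wu)-(1+\delta)P_n(wu)\big)_+\le C\max_{1\le m\le n}m^{-1/p}\,\omega(m/n).$$

*The constant depends only on $p$, $\delta$ and the constants in (5).*

**Proof** See Appendix A. ■

### 3.2 A Lower Bound on the Empirical Loss

**Theorem 5** *Assume Condition 2. Let $\Psi$ be a gauge of index $p>\beta$, and let $q$ be a certificate with $P\Psi^*(|q|)<\infty$. If $\lambda_n=O(\Psi^{-1}(n))$, then*

$$\inf_{f\in\mathcal B_{\lambda_n}}R_n(f)\ge D(q)-o_P(1).$$

**Proof** Put $w=|q|$ and $b=\Psi^{-1}$. Apply $sw\le\Psi(s)+\Psi^*(w)$ with $s=\epsilon b(1/a)$, where $0<\epsilon<1$. For small $a$ we have $\Psi(s)\le\epsilon^p/a$, so

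$$b(1/a)\,\omega(a)\le\epsilon^{p-1}+\epsilon^{-1}\sup_{0\le\chi\le1,\ P\chi\le a}P(\Psi^*(w)\chi).$$

The supremum tends to zero with $a$. Thus $b(1/a)\omega(a)$ is bounded on $(0,1]$ and tends to zero as $a\to0$.

The index assumption also gives $b(n)\le Cm^{1/p}b(n/m)$ for $1\le m\le n$. For $\beta<p_1<p$ it follows that

$$b(n)\max_m m^{-1/p_1}\omega(m/n)\le C\max_m m^{1/p-1/p_1}\,b(n/m)\,\omega(m/n)\longrightarrow0. \tag{6}$$

It suffices to consider $f\in\mathcal B_{\lambda_n}$ with $R_n(f)\le\varphi(0)$. All error terms below are uniform over these $f$. Write $v=\operatorname{sgn}(q)Yf$, with $\operatorname{sgn}(0)=1$. Since $-qz\le\varphi(z)-\psi(q)$, with probability tending to one

$$P_n(wv_-)\le K:=\varphi(0)+P|\psi(q)|+1.$$

Fix $M$ and $\delta$. We use, in order, Lemma 3, the certificate property, and Lemma 4 for the functions $v_-/\lambda_n$ together with (6):

$$\begin{aligned}
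P_n\big(w\min(v_+,M)\big)&\le P(wv_+)+o_P(1)\\
&=P(wv_-)+o_P(1)\\
&\le P_n(wv_-)+\delta K+o_P(1).
\end{aligned}$$

Let $z=\pi_M(Yf)$ where $v>0$, and $z=Yf$ elsewhere. The last display says that $P_n(qz)\le\delta K+o_P(1)$.

Put $\varphi_M=\inf_{[-M,M]}\varphi$. Convexity gives $\varphi(\pi_Ma)\le\varphi(a)+\varphi_M$ (Bartlett and Traskin, 2007, Lemma 14). Therefore

$$R_n(f)+\varphi_M\ge P_n\varphi(z)\ge P_n\psi(q)-P_n(qz)\ge D(q)-\delta K-o_P(1).$$

Let $M\to\infty$ and $\delta\to0$. ■

### 3.3 Algorithmic Convergence

The logarithmic estimate below follows the argument of Bickel et al. (2006) and Bartlett and Traskin (2007, Theorem 6). It is slow in $t$, but it depends on the reference function only through $t/\|\bar f\|_\star^2$, and this scaling is what makes our thresholds exact. Obtaining curvature from the distribution is an idea of Telgarsky (2013).

**Theorem 6** *Assume Conditions 1 and 2, and let $t_n=O(n^{2/p})$ with $p>\beta$. There is a constant $A$ such that, with probability tending to one, the following hold for all $1\le t\le t_n$, all $\lambda>0$ and all $\bar f\in\mathcal B_\lambda$:*

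$$\|f_t\|_\star\le A\sqrt t,\qquad R_n(f_t)\le R_n(\bar f)+\left(\frac{2A^2\varphi(0)}{\gamma\ln(1+A^2t/\lambda^2)}\right)^{1/2}.$$

**Proof** Let $\Lambda_n=n^{1/p_1}$ with $\beta<p_1<p$. Lemma 3, applied to a ramp function, shows that with probability tending to one

$$P_n(Yf\le1)\ge\ell/2\qquad\text{for all }f\in\mathcal B_{\Lambda_n}. \tag{7}$$

Assume (7), and choose $M>0$ with $\varphi(-M)>4\varphi(0)/\ell$. Every iterate has $R_n(f_i)\le\varphi(0)$, and hence $P_n(Yf_i<-M)<\ell/4$.

If $f_i\in\mathcal B_{\Lambda_n}$, a fraction at least $\ell/4$ of its margins thus lies in $[-M,1]$. Write $z=Yf_i$ and $z'=Yf_{i+1}=z\pm|\alpha_i|$. The second part of (3) gives

$$\begin{aligned}
R_n(f_i)-R_n(f_{i+1})&\ge P_n\big(\varphi(z)-\varphi(z')-\varphi'(z')(z-z')\big)\\
&=P_n\int_0^{|\alpha_i|}s\,\varphi''(z\pm s)\,ds\ \ge\ c\min(\alpha_i^2,1),
\end{aligned}$$

where $c=(\ell/8)\min_{[-M-1,2]}\varphi''$.

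Applying (7) to $\pm2h_i$ shows that both $h_i$ and $-h_i$ have training error at least $\ell/2$. Consequently $|\alpha_i|\le\|f_i\|_\star+M$, since otherwise a fraction $\ell/2$ of the margins of $f_{i+1}$ would lie below $-M$. So one step at most doubles $\|f_i\|_\star+M$.

Suppose that $f_0,\dots,f_{t-1}\in\mathcal B_{\Lambda_n}$, and put $K=\varphi(0)/c$. At most $K$ of the first $t$ steps have length greater than one. The other lengths sum to at most $\sqrt{Kt}$. Hence

$$\|f_t\|_\star\le2^K(M+\sqrt{Kt})\le A\sqrt t,\qquad A=2^K(M+\sqrt K).$$

Since $A\sqrt{t_n}\le\Lambda_n$ for large $n$, induction proves the first assertion.

Now suppose that $\epsilon=R_n(f_t)-R_n(\bar f)>0$. For $i<t$, convexity gives $\epsilon\le(\lambda+A\sqrt i)\sup_h|R_n'(f_i;h)|$. Summing the first part of (3),

$$\varphi(0)\ge\sum_{i=0}^{t-1}\frac{\gamma\epsilon^2}{2\lambda^2+2A^2i}\ge\frac{\gamma\epsilon^2}{2A^2}\ln\Big(1+\frac{A^2t}{\lambda^2}\Big).\qquad ■$$

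With $P$ in place of $P_n$, inequality (7) holds on all of $\mathcal S$, and the proof applies for every $t$. Thus population boosting converges to $f^\dagger$ under Condition 1.

### 3.4 Model Consistency of AdaBoost and Related Procedures

It remains to check Conditions 2 and 3. The next two lemmas are proved in Appendices B and C.

**Lemma 7** *Every class of finite VC dimension satisfies Condition 2 with some $\beta<2$. The class $\mathcal T_k$ satisfies it with $\beta=1$.*

Call $\mathcal P$ *product-like* if $\eta$ is bounded away from $0$ and $1$, and the law of $X$ has a density bounded away from $0$ and $\infty$ with respect to a product probability measure on $\mathbb R^d$.

**Lemma 8**

*a. For every distribution, $q^\dagger=-\varphi'(Yf^\dagger)$ is a certificate of value $R^\dagger$, and $P\Phi^*(|q^\dagger|)<\infty$. Here $\varphi'$ is extended to $\pm\infty$ by its limits.*

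*b. Bounded certificates have values arbitrarily close to $R^\dagger$ in each of these cases: the loss is Lipschitz; denseness holds; or $\mathcal H=\mathcal T_k$, the distribution is product-like, and the loss is exponential or quadratic.*

In the cases of part b, Condition 3 holds for every gauge. Under denseness, $f^\dagger$ minimizes the conditional loss, so it has the sign of $2\eta-1$ wherever $\eta\ne1/2$. Theorem 2 then gives convergence to the Bayes risk. Without denseness we obtain the following.

**Corollary 9** *Let $\mathcal P$ be nonseparable, $t_n\to\infty$ and $\varepsilon\in(0,2)$. Boosting is model consistent in each of these cases.*

*a. $\mathcal H$ has finite VC dimension, and $t_n=O(\ln^2n)$ for the exponential loss, or $t_n=O(n)$ for the quadratic or logistic loss.*

*b. $\mathcal H=\mathcal T_k$, the loss is logistic, and $t_n=O(n^{2-\varepsilon})$.*

*c. $\mathcal H=\mathcal T_k$, the loss is exponential or quadratic, $\mathcal P$ is product-like, and $t_n=O(n^{2-\varepsilon})$. In this case also $P|f_{t_n}-f^\dagger|\to0$ in probability.*

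**Proof** Apply Theorem 2 with Lemmas 7 and 8. In part a take $\Psi(s)=2\cosh s-2$ or $\Psi(s)=2s^2$. In parts b and c take $\Psi(s)=s^p$ with $1<p<2/(2-\varepsilon)$.

For the last assertion, put $\lambda_n=A\sqrt{t_n}$. Apply Lemma 4, with $w=1$ and $\delta=1$, to the functions $(Yf+M)_-/\lambda_n$, $f\in\mathcal B_{\lambda_n}$. Both losses satisfy $(z+M)_-\le\varphi(z)/M$ and $\varphi(0)=1$, so

$$P(Yf_{t_n}+M)_-\le 2/M+O_P(\lambda_nn^{-1/p})=2/M+o_P(1).$$

Because $\eta$ is bounded away from $0$ and $1$, this gives $P(|f_{t_n}|-M)_+\le C/M+o_P(1)$. Fatou's lemma gives $R(f^\dagger)<\infty$, so $f^\dagger$ is integrable. Model consistency gives $P|\pi_Mf_{t_n}-\pi_Mf^\dagger|\to0$ in probability. Let $M\to\infty$. ■

In part c, the fitted main effects and interactions therefore converge in $L_1$ as well. Each is a finite linear combination of integrals of $f_{t_n}$ over coordinates of the product measure.

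## 4. Necessity of the Stopping Rule

The bound on $t_n$ in Theorem 2 cannot be relaxed by any unbounded factor.

**Theorem 10** *Let $\mathcal H=\mathcal T_k$ and $d\ge k+2$. Let $\Psi$ be a gauge with $\Psi(s)\le\Phi(s)$ for large $s$, and put $b_n=\Psi^{-1}(n)$. Suppose that $\limsup t_n/b_n^2=\infty$. For every $\delta\in(0,1)$ there is a distribution on $\mathbb Z^d\times\{-1,1\}$ such that*

$$P\Psi^*(|q^\dagger|)<\infty,\qquad 0<L^\star=L(f^\dagger)<\delta,$$

*and, along a subsequence of sample sizes,*

$$\mathbf P\big(L(f_t)>1-\delta\ \text{ for all }t\ge t_n\big)\to1.$$

*If $t_n\ge b_n^2\ln^5b_n$ for large $n$, the convergence holds along the whole sequence.*

For AdaBoost, take $\Psi=\Phi$ and $t_n=\lceil\ln^3n\rceil$. A single distribution then defeats every rule $n^{1-\varepsilon}$ and every longer run.

The construction has two parts. An infinite chain imposes a linear constraint on additive functions, and the constraint disappears when one link is missing from the sample. A finite cycle turns this change into a change of sign on most of the population. The chain exploits the poor closure properties of spaces of additive functions (see Rüschendorf and Thomsen, 1998), and a similar configuration appears in work on transport duality by Gladkov et al. (2022). The cycle uses the fact that minimizers of a convex loss can classify badly (Long and Servedio, 2010).

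**Proof** Let $p$ be the index of $\Psi$ and fix $1<p_1<p$. Replacing $t_n$ by $\min(t_n,\lceil n^{2/p_1}\rceil)$ preserves the hypotheses and strengthens the conclusion. We may therefore assume that $t_n$ is in the range of Theorem 6. Until Step 6, take $k=1$ and $d=3$.

*Step 1: the support.* For $m\ge2$, the cycle $O$ consists of the $2m$ points

$$x_i=(-i,-i,0),\qquad x_i'=\big(-i,-((i+1)\bmod m),0\big),\qquad 0\le i<m.$$

Write $o=x_0$, $o'=x_0'$, $U=O\setminus\{o,o'\}$ and $N=|U|$. The chain consists of the triples

$$T_j=\{(j+1,j,j),\ (j,j+1,j),\ (j,j,j+1)\},\qquad j\ge0.$$

Define signs $\sigma(x_i)=1$, $\sigma(x_i')=-1$, and $\sigma=(-1)^{j+1}$ on $T_j$. Given $f$, put $z=\sigma f$, and let $z_j$ be the average of $z$ on $T_j$. Every bounded additive $f$ satisfies

$$\sum_{x\in O}z(x)=0,\qquad z(o)+\frac32\sum_{j\ge0}2^{-j}z_j=0. \tag{8}$$

The first identity holds because each coordinate value occurs equally often among the $x_i$ and the $x_i'$. The second telescopes, since $\sum_{T_j}f=2f(j,j,j)+f(j+1,j+1,j+1)$.

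Conversely, suppose that $z$ satisfies (8), is constant on each triple, and vanishes on $T_j$ for $j>J$. Then $z=\sigma f$ on the support for some $f\in\mathcal S$ with

$$\|f\|_\star\le C\,2^J\Big(\max_O|z|+\sum_j2^{-j}|z_j|\Big), \tag{9}$$

where $C$ depends only on $m$. To see this, give all three additive components the value

$$u_j=(-2)^j\Big(\frac{z(o)}3+\sum_{i<j}2^{-i-1}z_i\Big)$$

at each integer $j\ge0$. Then $3u_0=z(o)$ and $2u_j+u_{j+1}=(-1)^{j+1}z_j$, as required. By (8), $u_j=0$ for $j>J$. Determine the components at negative integers successively around the cycle; the first identity in (8) takes care of the last point. On the integers, the indicator of a single coordinate value is half the difference of two stumps. Summing the absolute values of the components gives (9).

*Step 2: the rare levels.* We choose an infinite set $\mathcal J$ of levels and numbers $r_j\to\infty$ with $\sum_{j\in\mathcal J}2^{-j}r_j<\infty$. For each sample size under consideration we also choose $J=J(n)\in\mathcal J$, tending to infinity, with

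$$r_J\ge b_n,\qquad 4^J=o(t_n). \tag{10}$$

In general, take increasing $n_i$ with $\sqrt{t_{n_i}}\ge4^ib_{n_i}$, and set $J(n_i)=\lceil\log_2b_{n_i}\rceil+i$ and $r_{J(n_i)}=b_{n_i}$. If $t_n\ge b_n^2\ln^5b_n$, instead take $r_j=2^j/j^2$ for all large $j$, and let $J(n)$ be the first such level with $r_j\ge b_n$. Then $2^{J}=O(b_n\ln^2b_n)$, so (10) holds along the whole sequence.

Fix $\zeta>0$ with $\varphi'(5\zeta)<0$. Since $\Phi'(s)=\varphi'(s)-\varphi'(-s)$,

$$|\varphi'(\pm s)|\le C_1\Phi'(s)\quad\text{for }s\ge\zeta,\qquad C_1=1+|\varphi'(0)|/\Phi'(\zeta). \tag{11}$$

The function $\Phi'$ increases from $0$ to $\infty$. For $j\in\mathcal J$ define $s_j$ by

$$\Phi'(s_j)=\Psi(r_j)/(C_1r_j).$$

Then $s_j\to\infty$. Also $s_j\le r_j$ for large $j$, because $\Phi'(r)\ge\Phi(r)/r\ge\Psi(r)/r$ for large $r$. After discarding finitely many levels, we have $s_j\ge\zeta$ on $\mathcal J$, $0\notin\mathcal J$, and $\sum_{\mathcal J}2^{-j}s_j\le\zeta$. Set $s_j=\zeta$ for all other $j\ge1$.

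*Step 3: the distribution.* Let $\theta_1=\varphi'(\zeta/N)/\varphi'(-\zeta/N)$. This lies in $(0,1)$ and tends to one as $N\to\infty$. For large $N$ there is thus $\zeta'\in(2\zeta,3\zeta)$ with $\varphi'(\zeta')=\theta_1\varphi'(2\zeta)$. Put

$$\theta_2=\frac{\Phi'(\zeta+\zeta')}{\Phi'(\zeta)}-\theta_1>0,\qquad s_0=\frac23(\zeta+\zeta')+\sum_{j\ge1}2^{-j}s_j\in(0,5\zeta).$$

Let $\mathcal P$ be proportional to the masses in the table, where $\mu_\pm(x)$ is the mass of $(x,\pm\sigma(x))$. The table also defines $z^\dagger$ on the whole support and $z^\ddagger$ on $O$.

| point $x$ | $\mu_+(x)$ | $\mu_-(x)$ | $z^\dagger(x)$ | $z^\ddagger(x)$ |
|---|---|---|---|---|
| in $U$ | $-1/\varphi'(-\zeta/N)$ | $0$ | $\zeta/N$ | $-\zeta/N$ |
| $o'$ | $-1/\varphi'(2\zeta)$ | $0$ | $\zeta'$ | $2\zeta$ |
| $o$ | $1/\Phi'(\zeta)$ | $\mu_+(x)$ | $-\zeta-\zeta'$ | $-\zeta$ |
| in $T_0$ | $-\theta_2/(2\varphi'(s_0))$ | $0$ | $s_0$ | |
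| in $T_j$, $j\ge1$ | $\theta_22^{-j-1}/\Phi'(s_j)$ | $\mu_+(x)$ | $-s_j$ | |

The total mass outside $U$ stays bounded as $N\to\infty$, while the mass of $U$ tends to infinity. Fix $N$ so that $\mathbf P(X\in U)>1-\delta$. Then $0<L^\star<\delta$. For $j\in\mathcal J$,

$$\mathbf P(X\in T_j)\le C2^{-j}r_j/\Psi(r_j). \tag{12}$$

*Step 4: the population limit.* Let $f^\circ=\sigma z^\dagger$ and $q=-\varphi'(Yf^\circ)$. By (11) and $\sum2^{-j}s_j<\infty$, both $q$ and $qf^\circ$ are integrable. The quantity

$$-\mu_+(x)\varphi'(z^\dagger(x))+\mu_-(x)\varphi'(-z^\dagger(x))$$

equals $\theta_1$ on $O\setminus\{o\}$, equals $\theta_1+\theta_2$ at $o$, and equals $\theta_22^{-j-1}$ on $T_j$. Hence $P(qYf)$ is a linear combination of the two left-hand sides in (8). It vanishes for $f\in\mathcal S$. It also vanishes for $f^\circ$, because $z^\dagger$ satisfies (8). Convexity now gives $R(f^\circ)\le R(f)$ for every $f\in\mathcal S$.

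Set $z^\dagger$ to zero on the levels $j>i$, and reduce its value on $T_0$ by $\sum_{j>i}2^{-j}s_j$. This preserves (8), so by Step 1 it defines a function in $\mathcal S$. As $i\to\infty$, these functions converge pointwise to $f^\circ$, and their expected losses converge to $R(f^\circ)$. Thus $f^\dagger=f^\circ$.

This function has the correct sign wherever $\eta\ne1/2$, so $L(f^\dagger)=L^\star$. The weight $q=q^\dagger$ is bounded outside the levels in $\mathcal J$. On such a level, (11) gives $|q|\le\Psi(r_j)/r_j$, and convexity of $\Psi$ gives $\Psi^*(|q|)\le\Psi(r_j)$. By (12), $P\Psi^*(|q|)<\infty$.

*Step 5: the sample.* Let $G(z)$ and $G_n(z)$ be the contributions of the cycle to $R$ and $R_n$. Consider them on the hyperplane $\Pi=\{z\in\mathbb R^O:\sum z(x)=0\}$, which contains $z^\ddagger$. The function $G$ is strictly convex, and all its partial derivatives are equal at $z^\ddagger$. So $z^\ddagger$ is its unique minimizer on $\Pi$.

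The convex functions $G_n$ converge to $G$ uniformly on compact sets. Hence there is $\epsilon>0$ such that, with probability tending to one,

$$z\in\Pi,\quad G_n(z)\le G_n(z^\ddagger)+2\epsilon\quad\Longrightarrow\quad\max_O|z-z^\ddagger|<\zeta/N. \tag{13}$$

Choose $Z$ with $\varphi(Z)\le\epsilon$. Define $\bar f_n$ by taking $z=z^\ddagger$ on $O$, $z=Z$ on $T_0$, and $z=0$ on every other level except $J=J(n)$. Choose the value on $T_J$ to satisfy (8). By (9) and (10), $\|\bar f_n\|_\star=O(2^J)=o(\sqrt{t_n})$.

By (10) and (12), the probability that the sample meets $T_J$ is at most $C2^{-J}r_J\to0$. Write $W=\varphi(0)\mathbf P(X\in\bigcup_{j\ge1}T_j)$. Theorem 6 and monotonicity of the training loss give, uniformly over $t\ge t_n$,

$$R_n(f_t)\le R_n(\bar f_n)+o_P(1)\le G_n(z^\ddagger)+\epsilon+W+o_P(1).$$

On the other hand, a point observed $n_+$ and $n_-$ times with the two labels contributes at least $2\varphi(0)\min(n_+,n_-)/n$ to the empirical loss of any function. Applying the law of large numbers to finitely many points at a time, we see that the chain contributes at least $W-o_P(1)$.

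Therefore, with probability tending to one, the values of $\sigma f_t$ on $O$ satisfy the premise of (13) for all $t\ge t_n$. Then $\sigma f_t<0$ throughout $U$, and $L(f_t)>1-\delta$.

*Step 6: deeper trees.* Append independent uniform coordinates $\xi_1,\dots,\xi_{k-1}\in\{-1,1\}$, multiply the label by $\chi=\prod_i\xi_i$, and set any remaining coordinates to zero. For a tree $h$ of depth $k$, the average of $\chi h$ over $\xi$ is a bounded additive function of the first three coordinates. Indeed, a leaf contributes to this average only if its path queries every $\xi_i$.

Thus (8) holds for the $\xi$-averages of $z=\sigma\chi f$. Conversely, $\chi$ times a stump belongs to $\mathcal T_k$, so multiplication by $\chi$ lifts the functions of Step 1 without increasing their norms. Steps 4 and 5 now apply, with $O$ replaced by $O\times\{-1,1\}^{k-1}$. ■

**Remark 11** *The failure also occurs when $X$ has a bounded density, for $t_n\le t\le n^{2-\varepsilon}$.*

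To see this, add to $X$ an independent uniform vector in $(0,1/2)^d$. Averaging over this vector preserves (8), and the functions of Step 1 can be taken constant on the resulting cubes. So Step 4 is unchanged.

Define $q^\ddagger$ to be $-\varphi'(Y\sigma\chi z^\ddagger)$ on the cycle, $0$ on $T_0$, and $-\varphi'(0)$ on the other levels. This is a bounded certificate of value $G(z^\ddagger)+W$. Both $R_n(\bar f_n)$ and $R_n(f_t)$ are at most this value plus $\varphi(Z)+o_P(1)$. Theorems 5 and 6, applied to the midpoint, give

$$P_n\Delta(Yf_t,Y\bar f_n)\le\varphi(Z)+o_P(1)$$

uniformly over the stated range. Since $\varphi(Z)$ is arbitrarily small, (4) and Lemma 3 show that $\sigma\chi f_t$ converges in probability to $-\zeta/N$ on the cubes of $U$.

We can now state the exact stopping rules.

**Corollary 12** *Let $\mathcal H=\mathcal T_k$ and $d\ge k+2$, and let $t_n$ be a deterministic sequence.*

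*a. Suppose that the loss satisfies (1) and that $\Phi$ is a gauge. Boosting is model consistent at every nonseparable distribution if and only if $t_n\to\infty$ and $t_n=O(\Phi^{-1}(n)^2)$. The bound is $O(\ln^2n)$ for AdaBoost and $O(n)$ for the quadratic loss.*

*b. Let $1<r<\infty$. AdaBoost is model consistent at every nonseparable distribution with $Pe^{-rYf^\dagger}<\infty$ if and only if $t_n\to\infty$ and $t_n=O(n^{2-2/r})$.*

**Proof** Take $\Psi=\Phi$ in part a and $\Psi(s)=s^{r/(r-1)}$ in part b. Sufficiency follows from Theorem 2 and Lemmas 7 and 8. Necessity of the upper bound follows from Theorem 10.

Suppose that $t_n\le t$ infinitely often. Put $X$ on $2^t+1$ points of a coordinate axis, with distinct values of $\eta$ in $(0,1)$. Stumps span all functions on these points, so $f^\dagger$ minimizes the conditional loss and takes $2^t+1$ distinct finite values. A combination of $t$ classifiers takes at most $2^t$ values, so model consistency fails. ■

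## 5. Discussion

Denseness does two jobs in the theory of boosting. It removes the approximation error, and it supplies bounded certificates, which keep unsampled events from determining the fit. Without it, the tails of the optimal weights limit the number of iterations. In the worst case those tails are fixed by the growth of the loss. This separates the exponential and quadratic losses, for which Bartlett and Traskin (2007) obtained the same stopping rule, and it gives a reason to prefer the logistic loss to both.

Theorem 10 uses only that the output fits the sample nearly as well as every function of norm $o(\sqrt{t_n})$. A fixed shrinkage factor therefore does not help, nor does exact minimization over a ball of radius $\sqrt{t_n}$. The theorem does not rule out data-dependent rules that stop before the threshold on the bad distributions.

Several cases remain open. Our necessity result does not cover $d=k+1$. For the logistic loss we have not located the threshold beyond $n^{2-\varepsilon}$. Our convergence statements hold in probability, and they exclude separable distributions and losses with flat pieces.

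## Appendix A. Proof of Lemma 4

The proof starts from shifted symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). We then approximate each function to a fixed *relative* accuracy, so that the shift absorbs the approximation error.

Add the zero function to $\mathcal U$, so that the positive part can be dropped. Let $\tau=\delta/(2+\delta)$. We have the identity

$$v'-(1+\delta)v=(1+\delta/2)\big((v'-v)-\tau(v'+v)\big).$$

Introduce an independent second sample and exchange corresponding observations at random. The expectation in the lemma is then at most

$$\frac{2+\delta}n\,\mathrm E\sup_{u\in\mathcal U}\sum_{i=1}^n(\sigma_i-\tau)w_iu_i, \tag{14}$$

where the $\sigma_i$ are independent uniform signs and $w_i,u_i$ are the values at the $i$th observation.

We claim that for any $m$ fixed points and any weights $a_i\in[0,1]$,

$$\mathrm E\sup_{u\in\mathcal U}\sum_{i=1}^m(\sigma_i-\tau)a_iu_i\le Cm^{1-1/\beta}\ln^C(3m). \tag{15}$$

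The vectors $v=(a_iu_i)$ obey the covering bound (5). Let $H=\lceil\beta^{-1}\log_2m\rceil$ and $\phi_l(s)=\min\{1,(2^ls-1)_+\}$. For $s\in[0,1]$,

$$s=\min(s,2^{-H})+\sum_{l=1}^H2^{-l}\phi_l(s).$$

For each $l$, let $v^l$ approximate $v$ in a minimal net of radius $\tau2^{-l}/16$. Put $\tilde v_i=\sum_{l=1}^H2^{-l}\phi_l(v_i^l)$.

If $v_i\le2^{-l-1}$, then $\phi_l(v_i)=\phi_l(v_i^l)=0$. Otherwise the error in the $l$th term is at most $\tau2^{-l}/16$. Summing over the levels with $2^{-l}<2v_i$ gives $|\tilde v_i-v_i|\le2^{-H}+\tau v_i/4$. Consequently

$$(\sigma_i-\tau)v_i\le(\sigma_i-\tau/2)\tilde v_i+2^{1-H}.$$

For any fixed $y\in[0,1]^m$,

$$\mathrm E\exp\Big(\tau\sum_i(\sigma_i-\tau/2)y_i\Big)\le\exp\Big(\frac{\tau^2}2\sum_i(y_i^2-y_i)\Big)\le1.$$

The expected maximum of $\sum_i(\sigma_i-\tau/2)y_i$ over $N$ such vectors is therefore at most $\tau^{-1}\ln N$. Applying this at each level bounds the left side of (15) by

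$$2^{1-H}m+C\ln^C(3m)\sum_{l=1}^H2^{l(\beta-1)},$$

which proves the claim.

Now condition on the sample and order the weights as $w_{(1)}\ge\dots\ge w_{(n)}$, breaking ties at random. Apply (15) to each block of ranks $2^l\le i<2^{l+1}$, after dividing its weights by $w_{(2^l)}$. Blocks of zero weight contribute nothing.

Each observation is among the first $m$ with probability $m/n$. So the expected sum of the $m$ largest weights is at most $n\omega(m/n)$, and $\mathrm Ew_{(m)}\le(n/m)\omega(m/n)$. Thus (14) is at most

$$C\sum_{l:\,2^l\le n}2^{-l/\beta}(l+1)^C\omega(2^l/n)\le C\max_{1\le m\le n}m^{-1/p}\omega(m/n),$$

because $1/p<1/\beta$. ■

## Appendix B. Proof of Lemma 7

*Finite VC dimension.* We use two published facts. The dual of a set system of VC dimension $V$ has VC dimension less than $2^{V+1}$ (Assouad, 1983). A finite set system of VC dimension at most $D$, where $D\ge2$, has an $\epsilon$-approximation of size $O(\epsilon^{-\beta})$ for every $\beta>2-2/(D+1)$ (Matoušek et al., 1993). This is a subset on which the relative frequency of every set is correct to within $\epsilon$. By replicating elements, the second fact extends to any probability distribution on the ground set, with a multiset as the approximation. Alon et al. (2023) apply related discrepancy bounds to weighted votes.

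On $m$ points, $\mathcal H\cup-\mathcal H$ has at most $(3m)^C$ restrictions. Each $f\in\mathcal B_1$ agrees on these points with the mean of a distribution on the restrictions. Apply the two facts to the dual system. They show that $f$ is uniformly within $\epsilon$ of an average of $O(\epsilon^{-\beta})$ restrictions, for some $\beta<2$. Counting these averages proves (5).

*Trees.* Let $r=\min(k,d)$. Expanding the leaf indicators writes a tree as a combination of indicators $1\{x_I\le\theta\}$, with bounded total coefficient. Here $I$ is a set of $r$ coordinates, and entries of $\theta$ may be infinite. There are boundedly many sets $I$. It therefore suffices to cover the functions $x\mapsto\nu\{\theta:\theta\ge x\}$ on $\mathbb R^r$, for signed measures $\nu$ of total variation at most one.

On $m$ points we may replace coordinates by ranks in $\{1,\dots,2^l\}$, where $m\le2^l<2m$. Put $H=(l+1)^r$. Each set $\{\theta\ge x\}$ is a disjoint union of at most $H$ dyadic boxes. Round the mass of every dyadic box toward zero to a multiple of $\epsilon/H$. The rounded masses determine the function to within $\epsilon$.

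Each grid point lies in $H$ dyadic boxes. So the rounded masses, divided by $\epsilon/H$, form an integer vector of $l_1$-norm at most $H^2/\epsilon$ and dimension at most $(4m)^r$. There are at most $(2(4m)^r+1)^{H^2/\epsilon}$ such vectors. This proves (5) with $\beta=1$. ■

## Appendix C. Proof of Lemma 8

*Part a.* Since $\varphi\ge0$, the definitions give

$$\Phi^*(|q|)\le2\varphi(0)-\psi(q). \tag{16}$$

Take a minimizing sequence $\bar f_j\in\mathcal S$, and replace each term by its best multiple with coefficient in $[0,1]$. Then $R(\bar f_j)\le\varphi(0)$, and $q_j=-\varphi'(Y\bar f_j)$ satisfies $P(q_jY\bar f_j)\ge0$. Hence

$$P\psi(q_j)=R(\bar f_j)+P(q_jY\bar f_j)\ge R^\dagger.$$

The function $\Phi^*$ is superlinear, because $\Phi$ is finite. By (16), the $q_j$ are uniformly integrable. By Lemma 1, a subsequence converges almost surely to $q^\dagger$. So $q^\dagger$ is integrable, and the convergence also holds in $L_1$.

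By (2), $(P(q_jYh))^2\le2B(R(\bar f_j)-R^\dagger)\to0$. Thus $P(q^\dagger Yh)=0$ for all $h\in\mathcal H$. The function $\psi$ is upper semicontinuous and bounded above, so Fatou's lemma gives $P\psi(q^\dagger)\ge R^\dagger$. Hence $q^\dagger$ is a certificate of value $R^\dagger$, and (16) gives the integrability assertion.

*Part b.* If the loss is Lipschitz, $q^\dagger$ is bounded.

Under denseness, $R^\dagger$ is the expectation of the minimal conditional loss. On $\{\epsilon\le\eta\le1-\epsilon\}$, the conditional loss has a bounded minimizer $f^\star$. Let $q=-\varphi'(Yf^\star)$ on this set and $q=0$ elsewhere. Then $q$ is bounded and $\mathrm E(qY\mid X)=0$. Since $\psi(0)=0$, its value is the integral of the minimal conditional loss over the set. That loss has infimum zero where $\eta\in\{0,1\}$, so the values tend to $R^\dagger$ as $\epsilon\to0$.

In the product-like case, $\mathcal P$ has a density $\varrho$, boun away from $0$ and $\infty$, with respect to a product probability measure $\mu$ on $\mathbb R^d\times\{-1,1\}$. Let $\mathcal A_j$ be generated by $Y$ and the events $\{X_i\le\theta\}$, with $\theta$ among the first $j$ rationals. Define the bounded functions

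$$q_j=\mathrm E_\mu(\varrho q^\dagger\mid\mathcal A_j)/\varrho.$$

Conditional expectation maps a leaf indicator to a product of at most $k$ univariate step functions. Thus $\tilde h=\mathrm E_\mu(h\mid\mathcal A_j)$ belongs to $\mathcal S$ for $h\in\mathcal T_k$, and

$$P(q_jYh)=P(q^\dagger Y\tilde h)=0.$$

Martingale convergence gives $q_j\to q^\dagger$ almost surely.

For the quadratic loss, $\psi(q)=q-q^2/4$, and the martingale converges in $L_2$. For the exponential loss, $q_j\ge0$ and $\psi(q)=q-q\ln q$. With $\Theta(s)=s\ln(1+s)$, Jensen's inequality gives

$$|\psi(q_j)|\le C+C\,\mathrm E_\mu\big(\Theta(\varrho q^\dagger)\mid\mathcal A_j\big),$$

so these functions are uniformly integrable. In both cases $D(q_j)\to D(q^\dagger)=R^\dagger$. ■
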